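\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{examp}{Example}
\numberwithin{equation}{section}
\newcommand{\SI}{\mathrm{SI}}
\newcommand{\erf}{\mathrm{erf}}

\title{\large\bf Perfect Learning in Social Networks:\\ Lost Signals and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the communication game of Fan, Tong and Zeng, agents pass signals along a network and each decides when to stop listening. Their main equilibrium result is that \emph{socially informed} agents, who are defined from the network and the payoffs alone, learn under every equilibrium. We prove this by a short count: a signal that fails to arrive was declined by someone on its way, and nobody close to a socially informed agent declines many signals. The count gives more, since it bounds the number of lost signals by a constant that does not depend on the network or the equilibrium. The step from individual agents to perfect learning in the population needs a uniformity condition that the original statement omits. We show that the statement is false without this condition and prove it with the condition, together with learning rates.
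\end{abstract}

{\small\textsc{Keywords:} Social networks, communication, socially informed agents, finite population learning, perfect learning, learning rates.}

\section{Introduction}

Information that travels through a social network depends on the patience of those who carry it. A person who has made up her mind stops listening, and whatever would have passed through her goes no further. A well connected network therefore need not produce well informed decisions.

\citet{FTZ2012}, henceforth FTZ, study this problem in a game adapted from \citet{ABO2014}. Their central result on equilibrium behavior is their Proposition 3. It says that perfect learning occurs under any equilibria if almost all agents are socially informed, a property that can be checked without solving the game. The proof is devoted to showing that a socially informed agent obtains a diverging number of signals. After a separate base case, it takes three steps and ten numbered inequalities. It constructs a path to the agent from a hub of unbounded degree, shows by induction that the agents on this path wait long enough, and then treats the agent herself. The other three propositions of FTZ rest on Markov's inequality.

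We ask whether the hub and the induction are needed, and find that they are not. We count the signals that are \emph{lost}. Each one is charged to the first agent on its route who stops listening too early. An agent with many charges could collect all those signals by a single deviation, and this deviation would be profitable. That is the whole argument (Lemma \ref{lost}). It takes place in one finite network, and the three steps of FTZ reduce to an application of it.

The count also strengthens the conclusion. Under every equilibrium, a socially informed agent obtains at least as many signals as there are agents in her relevant neighborhood, less a constant that depends only on the parameters of the game. This yields learning rates that can be read from the network.

One correction is unavoidable. As printed, Propositions 2 and 3 of FTZ are false, because every fixed agent may become well informed while most of the current population is not (Example \ref{counter}). We prove their statement about individual agents with no added hypothesis. We prove their statement about the population with ``almost all agents'' understood uniformly, which is what their own reduction requires.

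\medskip
\textsc{Relation to Literature.} Bayesian learning from observed actions is studied by \citet{B1992} and, in networks, by \citet{ADLO2011}. The present problem concerns direct communication. In that setting \citet{ABO2014} show that asymptotic learning occurs when most agents are a short distance from information hubs. They state their conditions as double limits of population fractions, and our uniform hypothesis borrows that form.

Our note is closest to FTZ. The model, the learning concepts, and Proposition \ref{fini} with its proof are theirs. We also keep one idea from Step 2 of their proof, which is to compare an intermediary's neighborhood with a larger neighborhood of the final recipient. The observation that enough signals make further waiting worthless comes from their Lemmas 2 and 4. Charging is a standard counting device; our contribution is to use it here, with the resulting additive bound and the correction. No result of FTZ is assumed. A revised version of their paper appeared as \citet{FTZ2015}. Our numbering and comments refer to the 2012 text, and we have not checked them against the journal version.

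Section 2 recalls the game. Section 3 gives the bounds for a finite network. Section 4 derives perfect learning and its rates, and Section 5 concludes. The proofs are collected in the supplementary materials at the end.

\section{The Model}

The agents $1,\dots,n$ are the nodes of a directed graph $G_n$, and a link $(a,j)$ lets $a$ send information to $j$. Let $d(a,j)$ be the length of a shortest directed path from $a$ to $j$, and let
\[
B_{j,l}=\{a: d(a,j)\leqslant l\}.
\]
The state is $\theta\sim N(0,1/\rho)$. Agent $i$ starts with the signal $s_i=\theta+z_i$, where $z_i\sim N(0,1/\bar\rho)$ and $\theta,z_1,\dots,z_n$ are independent.

Communication proceeds in rounds $1,2,\dots$, and agent $j$ chooses an exit round $l_j\geqslant0$. In round $t$ every agent, whether or not she has exited, sends all the signals she holds along her outgoing links. Agent $j$ receives what is sent to her if and only if $t\leqslant l_j$. She exits with $k_j$ distinct signals and reports her posterior mean $x_j$. Given the exit rounds, $k_j$ is deterministic and $x_j-\theta\sim N(0,1/(\rho+\bar\rho k_j))$. The expected value of her reward $\psi-(x_j-\theta)^2$ is thus $v(k_j)$, where
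\[
v(k)=\psi-\frac{1}{\rho+\bar\rho k}
\]
increases strictly to the constant $\psi$. Each round is discounted by a factor $\bar r\in(0,1)$, which FTZ derive from a Poisson clock.

\begin{defi}
In the information exchange game on $G_n$, agent $j$ chooses $l_j\in\{0,1,\dots,D_j\}$, where $D_j$ is the largest finite value of $d(a,j)$, and receives the payoff $\bar r^{\,l_j}v(k_j)$. An equilibrium is a pure-strategy Nash equilibrium of this game.
\end{defi}

We need two facts about the flow of information under an arbitrary profile of exit rounds.
\begin{itemize}
\item[(F1)] Agent $j$ exits holding only signals of agents in $B_{j,l_j}$.
\item[(F2)] If $j_0,j_1,\dots,j_m$ is a directed path and $l_{j_t}\geqslant t$ for $t=1,\dots,m$, then $j_m$ exits holding the signal of $j_0$.
\end{itemize}
The first holds because a signal crosses at most one link per round. The second holds because $j_t$ has the signal by the end of round $t$. We do not impose Assumptions 1 and 2 of FTZ, so payoffs may be negative.

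\section{Finite Population Learning}

Fix tolerances $\varepsilon>0$ and $\bar\varepsilon\in(0,1)$. Let $W_n$ be the fraction of agents with $|x_i-\theta|>\varepsilon$. Its mean is
\[
w_n=\frac1n\sum_{i=1}^n q(k_i),\qquad\text{where}\quad
q(k)=1-\erf\left(\varepsilon\sqrt{\frac{\rho+\bar\rho k}{2}}\right)\leqslant e^{-\varepsilon^2\bar\rho k/2}.
\]
The last inequality is the usual Gaussian tail bound.

\begin{defi}
Under a given equilibrium, $(\varepsilon,\bar\varepsilon,\delta)$-learning occurs in $G_n$ if the probability $p_n=\mathbb P(W_n\geqslant\bar\varepsilon)$ is at most $\delta$.
\end{defi}

\begin{prop}[FTZ, Proposition 1]\label{fini}
Under any equilibrium, $(\varepsilon,\bar\varepsilon,\delta)$-learning fails if $1-w_n<(1-\bar\varepsilon)(1-\delta)$, and it occurs if $w_n\leqslant\bar\varepsilon\delta$.
\end{prop}

The real task is to bound $k_i$ from below without knowing the equilibrium. The next lemma does this, and it is the only use of incentives in the proof of the main result.

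\begin{lem}[Lost Signals]\label{lost}
Let $i$ be an agent, and let $L,K\geqslant1$ be integers such that
\begin{equation}\label{wait}
\bar r^{L}v(K)>\bar r^{\,l}v(|B_{i,l}|)\qquad\text{for all }0\leqslant l<L.
\end{equation}
Then $k_i\geqslant|B_{i,L}|-K|B_{i,L-1}|$ under every equilibrium.
\end{lem}

Condition \eqref{wait} says that $i$ would rather have $K$ signals in round $L$ than anything she could have earlier. The proof shows that no agent in $B_{i,L-1}$ then blocks as many as $K$ signals.

The same $K$ can be used in all networks. Call an integer $L\geqslant0$ \emph{affordable} for $i$ if
\begin{equation}\label{afford}
\bar r^{L}\psi>\bar r^{\,l}v(|B_{i,l}|)\qquad\text{for all }0\leqslant l<L,
\end{equation}
that is, if she would wait $L$ rounds to learn $\theta$ exactly.

\begin{prop}\label{constant}
Let $\psi>0$. There is a constant $C$, depending only on $(\bar r,\psi,\rho,\bar\rho)$, such that in every network and under every equilibrium,
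\[
k_i\geqslant|B_{i,L}|-C\qquad\text{whenever $L$ is affordable for $i$.}
\]
\end{prop}

For instance, if no other agent ever exited, the optimal exit round of $i$ would be affordable. The early exits of others therefore cost her at most $C$ signals relative to that benchmark.

\section{Perfect Learning and the Rates}

A \emph{society} is a sequence of networks $\{G_n\}_{n=1}^\infty$ in which every link of $G_n$ is also a link of $G_{n+1}$. The parameters stay fixed, and an arbitrary equilibrium is chosen in each $G_n$. A superscript $n$ indicates the network. Note that $B^n_{i,l}$ is nondecreasing in $n$.

\subsection{Perfect Learning}

\begin{defi}
We say that $\delta$-perfect learning occurs if $(\varepsilon,\bar\varepsilon,\delta_n)$-learning occurs in every $G_n$ for some positive sequence $\delta_n\to0$, called a learning rate. Equivalently, $p_n\to0$.
\end{defi}

\begin{defi}\label{si}
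Agent $i$ is equilibrium informed if $k_i^n\to\infty$. She is socially informed if $|B^n_{i,L}|\to\infty$ for some $L$ and if the least such $L$, denoted $L_i$, satisfies for all large $n$
\begin{equation}\label{incentive}
v(|B^n_{i,L_i}|)>0\quad\text{and}\quad
\bar r^{L_i}v(|B^n_{i,L_i}|)>\bar r^{\,l}v(|B^n_{i,l}|)\ \text{ for all }0\leqslant l<L_i.
\end{equation}
The set of socially informed agents among $1,\dots,n$ is $\SI^n$.
\end{defi}

Say that numbers $a_i^n$, $1\leqslant i\leqslant n$, \emph{diverge in density} if, for every $M$, the fraction of $i\leqslant n$ with $a_i^n\leqslant M$ tends to zero. This is exactly the kind of divergence that perfect learning requires.

\begin{lem}\label{density}
The numbers $k_i^n$ diverge in density if and only if $\delta$-perfect learning occurs for all $\varepsilon>0$ and $\bar\varepsilon\in(0,1)$.
\end{lem}

We can now state the main result.

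\begin{prop}\label{main}
The following hold in any society and under any equilibria.
\begin{itemize}
\item[(a)] Every socially informed agent is equilibrium informed.
\item[(b)] For every $n$ and every $i\in\SI^n$, we have $k_i^n\geqslant|B^n_{i,L_i}|-C$, where $C$ is the constant of Proposition \ref{constant}.
\item[(c)] For all tolerances, $\delta$-perfect learning occurs if
\begin{equation}\label{uniform}
\lim_{n\to\infty}\frac1n\Bigl|\{i\in\SI^n:|B^n_{i,L_i}|>M\}\Bigr|=1\qquad\text{for every }M.
\end{equation}
\end{itemize}
\end{prop}

Part (a) is what the three steps of FTZ establish, and part (b) is a quantitative form of it. Part (c) is their Proposition 3 with \eqref{uniform} in place of the hypothesis $|\SI^n|/n\to1$. FTZ pass from (a) to perfect learning by citing their Lemma 3. That lemma, however, requires most agents of $G_n$ to hold many signals in $G_n$ itself, and divergence for each fixed agent does not ensure this. The next example shows that no other argument can close the gap.

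\begin{examp}[Uninformed Newcomers]\label{counter}
Let $\psi=\rho=\bar\rho=1$ and $\bar r=7/9$. For each agent $i\geqslant2$, let $G_n$ contain the link $(1,i)$ and the links $(j,i)$ with $i^2\leqslant j\leqslant n$. There are no other links. Equilibria exist, and under any of them every agent $i\geqslant2$ is both socially informed and equilibrium informed. Yet $\delta$-perfect learning fails for every $\varepsilon>0$ and $\bar\varepsilon\in(0,1)$.
\end{examp}

The reason is that agents $i>\sqrt n$ hold only two signals. Both assumptions of FTZ are satisfied, since $(\rho+\bar\rho)\psi=2$. The example therefore refutes the printed form of their Proposition 3. It also refutes their Proposition 2, which draws the same conclusion when almost all agents are equilibrium informed. Lemma \ref{density} is the correct form of the latter.

The printed hypothesis does give learning when the limits are taken one after the other. Let $W_{m,n}$ be the fraction of the first $m$ agents who err by more than $\varepsilon$ in $G_n$. Part (a) gives $\limsup_n\mathbb E W_{m,n}\leqslant1-|\SI^m|/m$. By Markov's inequality, $|\SI^m|/m\to1$ then implies
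\[
\lim_{m\to\infty}\limsup_{n\to\infty}\mathbb P(W_{m,n}\geqslant\bar\varepsilon)=0.
\]

\subsection{Learning Rates}

If $k_i^n\geqslant f(n)\to\infty$ for all agents, Proposition \ref{fini} gives the rate $\delta_n=\bar\varepsilon^{-1}e^{-\varepsilon^2\bar\rho f(n)/2}$. This contains Proposition 4 of FTZ, which has $5$ in place of $2$ in the exponent. Proposition \ref{constant} lets us dispense with any hypothesis on the equilibrium. Define the \emph{reach} of agent $i$ by
\[
R_i^n=\max\{|B^n_{i,L}|: L\text{ is affordable for $i$ in }G_n\}.
\]

\begin{prop}\label{rates}
Let $\psi>0$, and take any equilibria.
\begin{itemize}
\item[(a)] In each $G_n$, $(\varepsilon,\bar\varepsilon,\delta_n)$-learning occurs with
\[
\delta_n=\frac{1}{n\bar\varepsilon}\sum_{i=1}^n\exp\left(-\frac{\varepsilon^2\bar\rho\,(R_i^n-C)}{2}\right).
\]
In particular, $\delta$-perfect learning occurs if the $R_i^n$ diverge in density.
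\item[(b)] If $\bar r^3\psi\leqslant v(1)$, then $R_i^n-C\leqslant k_i^n\leqslant R_i^n$. In this case $\delta$-perfect learning occurs for all tolerances if and only if the $R_i^n$ diverge in density.
\end{itemize}
\end{prop}

The parameters of Example \ref{counter} satisfy the condition in (b). For such parameters, the sufficient condition in (a) cannot be weakened.

\begin{examp}[Star]
Keep the parameters of Example \ref{counter}, and let the links be $(1,i)$ and $(i,1)$ for $2\leqslant i\leqslant n$. One round is affordable for the center, since $\bar r>v(1)$. Two rounds are affordable for each leaf, since $\bar r^2>\max\{v(1),\bar r v(2)\}$. Hence every agent has reach $n$, and $\delta_n=O(e^{-\varepsilon^2n/2})$ under any equilibria.
\end{examp}

\section{Remarks and Further Research}

Lemma \ref{lost} uses only that $v$ is nondecreasing and that discounting is geometric. It therefore applies to any signal structure in which the value of a decision depends only on the number of signals. It also remains valid if agents may wait beyond round $D_j$.

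Two questions remain. We have not tried to find the smallest constant $C$, which matters in networks of moderate size. We also have no converse outside the range of Proposition \ref{rates}(b). Once three rounds are worth waiting for, the early exits of others can lower an agent's payoff from stopping at round two, and her equilibrium exit round need no longer be affordable.

\section*{Supplementary Materials}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

\begin{proof}[Proof of Proposition \ref{fini}]
Since $0\leqslant W_n\leqslant1$, we have
\begin{equation}\label{sandwich}
\bar\varepsilon p_n\leqslant w_n\leqslant p_n+\bar\varepsilon(1-p_n).
\end{equation}
The left inequality gives the second claim. The right one reads $(1-\bar\varepsilon)(1-p_n)\leqslant1-w_n$ and gives the first.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lost}]
Fix an equilibrium. For each $a\in B_{i,L}$ whose signal $i$ does not obtain, choose a shortest path $a=j_0,j_1,\dots,i$. By (F2), some $t\geqslant1$ has $l_{j_t}<t$. Take the least such $t$ and charge the signal to $j=j_t$. As the path is shortest, $t=d(a,j)$, and so
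\begin{equation}\label{charge}
l_j<d(a,j)\leqslant L-d(j,i).
\end{equation}
In particular $j\in B_{i,L-1}$. It remains to show that no agent is charged $K$ times.

Suppose that $K$ or more signals are charged to $j$, and let $m\leqslant D_j$ be the largest distance from their owners to $j$. If $j$ deviates to round $m$, she obtains all of them by (F2), because no one before her on the chosen paths exits too early. In equilibrium, by (F1) and \eqref{charge}, she holds only signals from $B_{j,l_j}\subseteq B_{i,l}$, where $l=l_j+L-m<L$. Since the deviation is not profitable,
\[
\bar r^{\,m}v(K)\leqslant\bar r^{\,l_j}v(|B_{i,l}|).
\]
Multiplying by $\bar r^{L-m}$ contradicts \eqref{wait}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{constant}]
Only finitely many pairs of positive integers $(s,b)$ satisfy $0<v(b)<\bar r^{\,s}\psi$. Indeed, $v(b)<\bar r\psi$ bounds $b$, and for each such $b$ the inequality $v(b)>0$ bounds $s$. Since $v(K)\to\psi$, we can choose $K$ with $v(K)>0$ and $\bar r^{\,s}v(K)>v(b)$ for all these pairs. The last inequality is automatic when $v(b)\leqslant0$. Hence \eqref{afford} implies \eqref{wait} with this $K$.

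For $L\geqslant1$, the case $l=L-1$ of \eqref{wait} gives $v(|B_{i,L-1}|)<v(K)$, so $|B_{i,L-1}|<K$. Lemma \ref{lost} now gives the claim with $C=K^2$. The case $L=0$ is trivial.
\end{proof}

\begin{proof}[Proof of Lemma \ref{density}]
Let $F_n(M)$ be the fraction of agents with $k_i^n\leqslant M$, where $M\geqslant1$. Then
\[
q(M)F_n(M)\leqslant w_n\leqslant F_n(M)+q(M).
\]
As $q$ is positive and tends to zero, for each $\varepsilon$ divergence in density is equivalent to $w_n\to0$. By \eqref{sandwich}, this is equivalent to $p_n\to0$ for every $\bar\varepsilon$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{main}]
Let $i$ be socially informed, and write $L=L_i\geqslant1$.

(a) By the minimality of $L$, the sets $B^n_{i,l}$ with $l<L$ stop growing. Choose $N$ so that they are constant from $N$ on and \eqref{incentive} holds at $N$. Then \eqref{wait} holds in every $G_n$, $n\geqslant N$, with $K=|B^N_{i,L}|$. Lemma \ref{lost} gives $k_i^n\geqslant|B^n_{i,L}|-K^2\to\infty$.

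(b) Since $v<\psi$, condition \eqref{incentive} shows that $\psi>0$ and that $L$ is affordable for $i$ in all large $G_n$. Neighborhoods only grow with $n$, so $L$ is affordable in every $G_n$ that contains $i$. Apply Proposition \ref{constant}.

(c) By (b) and \eqref{uniform}, the $k_i^n$ diverge in density. Apply Lemma \ref{density}.
\end{proof}

\begin{proof}[Proof of the claims in Example \ref{counter}]
Every link points forward in the order $1,n,n-1,\dots,2$, so choosing best responses in this order produces an equilibrium. We have $v(1)=1/2<14/27=\bar r v(2)$. Each agent $i\geqslant2$ has $|B^n_{i,1}|\geqslant2$ and $|B^n_{i,1}|\to\infty$. She is therefore socially informed with $L_i=1$, and equilibrium informed by Proposition \ref{main}(a).

An agent $i>\sqrt n$ can hear only agent $1$, who hears no one. She waits one round and reports $x_i=(s_1+s_i)/3$, with error $(z_1-\theta+z_i)/3$. Such agents form a fraction tending to one. By the strong law of large numbers, applied conditionally on $(\theta,z_1)$,
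\[
W_n\to\mathbb P\bigl(|z_1-\theta+z_2|>3\varepsilon\bigm|\theta,z_1\bigr)\qquad\text{almost surely.}
\]
The limit exceeds $\bar\varepsilon$ when $|z_1-\theta|$ is large enough, an event of positive probability. Fatou's lemma gives $\liminf_n p_n>0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{rates}]
(a) Proposition \ref{constant} gives $k_i^n\geqslant R_i^n-C$, so $w_n\leqslant\bar\varepsilon\delta_n$, and Proposition \ref{fini} applies. The summands in $\delta_n$ are uniformly bounded and tend to zero as the reach grows. Thus $\delta_n\to0$ if the $R_i^n$ diverge in density.

(b) We drop the superscript $n$. Exiting at round $3$ or later pays less than $\bar r^3\psi\leqslant v(1)$, and exiting at once pays $v(1)$. Hence $l_i\leqslant2$. Any $l<l_i$ is then $0$ or $1$, and exiting at such a round yields exactly the signals of $B_{i,l}$, whatever the others do. Therefore
\[
\bar r^{\,l_i}\psi>\bar r^{\,l_i}v(k_i)\geqslant\bar r^{\,l}v(|B_{i,l}|)\qquad\text{for all }0\leqslant l<l_i.
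\]
So $l_i$ is affordable, and (F1) gives $k_i\leqslant|B_{i,l_i}|\leqslant R_i$. The lower bound was shown in (a), and the last claim follows from Lemma \ref{density}.
\end{proof}

\end{document}
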